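\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{A Perfect Fit Is Not a Fast Sample:\\
$\sqrt d$ Rounds Are Necessary to Sample from Generalized Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed score matching and masked prediction both learn a distribution through its denoisers. A sample is then produced by calling the denoisers repeatedly. Since calls can be batched, the time this takes is governed by the number of sequential rounds. In dimension $d$, it is known that $\widetilde O(\sqrt d)$ rounds suffice \citep{auto}, and that $\widetilde\Omega(d^{1/3})$ rounds are necessary given exact conditional marginals \citep{agr}.

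We close this gap. Every sampler that makes polynomially many queries to the \emph{exact} conditional marginals of a distribution on $[2d]^d$ needs $\widetilde\Omega(\sqrt d)$ rounds. We prove the same lower bound for mixtures of identity-covariance Gaussians, given annealed scores and log-densities that are superpolynomially accurate at \emph{every} point and \emph{every} noise level. Both results come from one theorem, which covers all denoisers of binary data under coordinatewise noise. In the hard distribution, a sample encodes a clique of size $\widetilde\Theta(\sqrt d)$ in a random graph whose vertex weights are spread evenly over many scales. We show that one round of queries enlarges the cliques visible to the sampler by only logarithmically many vertices.
\end{abstract}

\section{Introduction}

Score matching \citep{hyvarinen} fits a distribution without computing its normalizing constant. Its generalization by \citet{lyu} replaces the gradient by other linear operators, such as marginalization. Two members of this family underlie much of current generative modeling. Diffusion models learn the score of the data convolved with Gaussian noise \citep{song}. Masked and any-order autoregressive models learn the law of one coordinate given a subset of the others.

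\citet{qin} explained the statistical benefit of annealing through sampling. For Gaussian mixtures with a shared covariance and bounded means, they showed that a tempered Langevin diffusion mixes in polynomial time, however many components there are. The corresponding loss is then within a polynomial overhead of maximum likelihood. Their framework rewards every way of accelerating the sampler, and they discuss preconditioning, lifting, replicas and momentum. This raises the question of how far acceleration can go. If the scores have been fit essentially perfectly, how quickly can \emph{any} procedure turn them into a sample?

We measure time by the number of rounds of queries, and allow many queries in each round. This covers single chains, interacting replicas, Picard iteration and speculative decoding alike. For conditional marginals, the question asks for the parallel complexity of the classical reduction from sampling to counting \citep{jvv}. \citet{agr} placed the exponent of $d$ between $1/3$ and $2/3$. \citet{auto} lowered the upper bound to $1/2$, for both masked and Gaussian denoisers.

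We show that $1/2$ is also a lower bound. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item {\bf A general lower bound} for distributions on $\{\pm1\}^d$. The sampler may ask for the expectation of any nonnegative product function, and receives it with relative error $\eta$. With $Q$ queries, it needs $\Omega(\sqrt d/\log^{3/2}(dQ/\eta))$ rounds (Theorem~\ref{t:main}).
\item {\bf A limit on annealing.} Mixtures of identity-covariance Gaussians with means in $\{\pm1\}^d$ require $\widetilde\Omega(\sqrt d)$ rounds, even when the annealed scores and log-densities are uniformly accurate (Theorem~\ref{t:gauss}).
\item {\bf The optimal exponent for exact conditional marginals.} Over an alphabet of size $2d$, exact counting queries require $\widetilde\Omega(\sqrt d)$ rounds (Theorem~\ref{t:exact}). This matches \citet{auto} up to logarithmic factors. The proof gives a general reduction from exact to approximate counting oracles.
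\end{enumerate}

\subsection{Discussion and related work}

\paragraph{Parallel sampling via counting:} The closest work is that of \citet{agr} and \citet{auto}. The lower bound of \citet{agr} is in the tradition of \citet{kuw}. It hides a random partition of the coordinates into blocks, which are discovered one at a time. The thresholds at which blocks become visible must be further apart than the fluctuations of a random subset. So $N$ blocks need about $N^2$ coordinates each, which gives the exponent $1/3$. Our blocks are public, and they need only about $N$ coordinates each.

\paragraph{Lower bounds for diffusion sampling:} For general data, $\widetilde O(d)$ sequential score evaluations suffice \citep{benton,ccdr}. \citet{xun} showed that $\widetilde\Omega(\sqrt d)$ evaluations are necessary when the scores are accurate in $L^p$. Their instance is a random codebook of unknown size, which is visible only in a narrow window of noise levels. That argument limits the total number of queries, but a parallel sampler can scan all the windows at once. We build on their observation by giving each block codebooks of all sizes simultaneously. \citet{kou} study round lower bounds for diffusion samplers with approximate scores. \citet{chenwang} use critical windows of random codebooks to separate different diffusion language models. An $L^p$ guarantee allows the oracle to be badly wrong at atypical points, whereas the oracles in this paper are accurate everywhere.

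\paragraph{Score matching:} The link between mixing and statistical efficiency is due to \citet{koehler} and \citet{qin}. \citet{li} extended it to masked language models and examined the limitations of parallel decoding. Our results show a sequential cost that remains once the estimation error is negligible.

\paragraph{Techniques:} Our change of measure is a form of planting, as used for random constraint satisfaction \citep{achlioptas}. We control adaptivity through the likelihood ratio of Laplace noise, as in differential privacy \citep{dwork}. The reduction for exact oracles uses the low-degree probabilistic polynomial for OR \citep{abfr}, which rests on the isolation idea of \citet{vv}. Everything we need from these methods is proved below.

\section{Preliminaries}

We write $\lg$ for the base-2 logarithm, and $\nu(f)$ for $\E_{x\sim\nu}f(x)$.

\subsection{Generalized scores and counting oracles}

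\begin{defn}[Product oracle]
A \emph{product query} is a function $f(x)=\prod_{j=1}^d f_j(x_j)$ with $f_j:\{\pm1\}\to[0,\infty)$. An \emph{$\eta$-accurate oracle} for a distribution $\nu$ on $\{\pm1\}^d$ is a fixed map $\hat\nu$ such that
\[ e^{-\eta}\nu(f)\le\hat\nu(f)\le e^{\eta}\nu(f)\qquad\text{for every product query }f. \]
\end{defn}

Suppose $y$ is obtained from $x\sim\nu$ by corrupting each coordinate independently. The likelihood of $y$ is then a product query $f$. The density of $y$ is $\nu(f)$, and the posterior probability of $x_j=1$ is $\nu(f\one_{x_j=1})/\nu(f)$. So a product oracle supplies the denoisers for Gaussian noise, masking and bit flips, even with a different noise level in each coordinate.

\begin{defn}[Exact counting oracle]
Let $\cA$ be a finite alphabet. A \emph{subcube} of $\cA^d$ pins some coordinates to given symbols and leaves the others free. Its \emph{width} is the number of pinned coordinates. The \emph{exact counting oracle} for a distribution $\rho$ on $\cA^d$ maps each subcube $C$ to the real number $\rho(C)$.
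\end{defn}

Conditional marginals are ratios of such numbers, so lower bounds for this oracle apply to them too.

\subsection{Parallel samplers}

\begin{defn}[Parallel sampler]
A \emph{$(T,Q)$-sampler} is a randomized algorithm that makes at most $Q$ queries in at most $T$ rounds, and then outputs a point. The queries of a round may depend on the answers from all earlier rounds. Computation is unrestricted. The \emph{error} of the sampler is the total variation distance between its output and the target.
\end{defn}

We assume that a sampler respects its budget on every sequence of answers, which can be arranged by stopping it. Our bounds extend to expected budgets by Markov's inequality.

\section{A Framework for Round Lower Bounds}
\label{s:framework}

This section proves the result from which the others are derived.

\begin{theorem}[Main, round lower bound]
\label{t:main}
There is an absolute constant $\kappa>0$ with the following property. Let $Q\ge1$, $\eta\in(0,1)$, $L=\log(2dQ/\eta)$ and
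\[ 1\le T\le\kappa\,\frac{\sqrt d}{L^{3/2}}. \]
For every $(T,Q)$-sampler, there are a distribution $\nu$ on $\{\pm1\}^d$ and an $\eta$-accurate oracle for $\nu$ on which the sampler has error at least $0.99$.
\end{theorem}

\begin{remark}
The bound is $\widetilde\Omega(\sqrt d)$ when $Q$ and $1/\eta$ are quasi-polynomial in $d$. It remains $d^{1/2-o(1)}$ when they are $\exp(d^{o(1)})$.
\end{remark}

\subsection{The hard distribution}

Set
\[ M=\lceil(10dQ/\eta)^2\rceil,\qquad c=\lceil60\lg M\rceil,\qquad N=\Big\lfloor\sqrt{d/(32c)}\Big\rfloor,\qquad \ell=32cN. \]
Then $c=O(L)$ and $N\ell\le d\le M$. If $\kappa$ is small, the hypothesis on $T$ makes $d$ larger than any given constant, and
\begin{equation}
(T+1)c<N/10. \label{eq:budget}
\end{equation}
Split the first $N\ell$ coordinates into $N$ blocks of length $\ell$. The remaining coordinates will be independent and uniform, and we ignore them.

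A \emph{candidate} is a triple $a=(i,v,u)$, consisting of a block $i\in[N]$, a word $v\in\{\pm1\}^\ell$ and a level $u\in\{0,\dots,\ell-1\}$. We assign it a probability and a weight,
\[ p_a=2^{u-\ell},\qquad w_a=2^{-u}/\ell. \]
We toss one coin for each candidate $a$, which is on with probability $p_a$. We also toss one coin for each pair of candidates in different blocks, which is on with probability $2^{-c}$. All coins are independent, and $G$ denotes their outcome. We view $G$ as a graph. Its vertices are the candidates whose coins are on, and two vertices are adjacent if the coin of the pair is on.

A \emph{transversal} is a set $z$ of candidates in distinct blocks, possibly empty. Let $\nu_z$ be the distribution that puts the word $v$ in block $i$ for each $(i,v,u)\in z$, and is uniform on the other blocks. Every clique of $G$ is a transversal. The hard distribution is
\[ \nu\;\propto\sum_{z\text{ clique of }G}W(z)\,\nu_z,\qquad W(z)=2^{c\binom{|z|}2}\prod_{a\in z}w_a. \]

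Every nonzero product query is a known multiple of a \emph{normalized} one. By this we mean a product $f=f^1\cdots f^N$ in which $f^i\ge0$ depends on block $i$ and has mean one under the uniform distribution. Write $f(a)=f^i(v)$ for $a=(i,v,u)$, and define
\[ W_f(z)=W(z)\prod_{a\in z}f(a),\qquad Z(f)=\sum_{z\text{ clique}}W_f(z),\qquad \pi_f(z)=\frac{W_f(z)}{Z(f)}. \]
The empty clique gives $Z(f)\ge1$. We have $\nu(f)=Z(f)/Z(1)$, and $\pi_f$ is the posterior over cliques under the likelihood $f$. We abbreviate
\[ \pi_f(a)=\pi_f(a\in z),\qquad \pi_f(a,\neg b)=\pi_f(a\in z,\ b\notin z), \]
and add a superscript $G$ when the graph varies. Note that $\sum_a\pi_f(a)\le N$.

The \emph{log-weight} of $a$ under $f$ is $s_f(a)=\lg(w_af(a))$. The product $p_aw_a=2^{-\ell}/\ell$ does not depend on the level, while raising the level by one lowers $s_f(a)$ by one. Hence, for each block $i$ and each interval $J$ of length $\lambda$,
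\begin{equation}
\sum_{a\text{ in block }i}p_aw_af(a)=1,\qquad
\sum_{a\text{ in block }i}p_aw_af(a)\,\one\{s_f(a)\in J\}\le\frac{\lambda+1}{\ell}. \label{eq:flat}
\end{equation}

\begin{remark}
Here is the intuition. Vertices that are found separately are almost never adjacent. To extend a clique by $k$ vertices in one round, a single query must therefore find them together. This requires their log-weights to lie in a common window of length $O(ck)$. By \eqref{eq:flat}, the chance that some $k$ blocks do so is about $\binom Nk(ck/\ell)^k$, whatever the query. This decays exponentially in $k$ as soon as $\ell$ is a large multiple of $cN$.
\end{remark}

A second-moment calculation, given in Appendix~\ref{a:large}, shows that typical cliques are large.

\begin{lemma}[Samples contain large cliques]
\label{l:large}
With probability at least $1-2/M$ over $G$, we have $\pi_1(|z|<N/10)\le1/M$.
\end{lemma}

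\subsection{Reduction to a noisy game}

A \emph{player} is a deterministic algorithm that makes at most $M$ normalized queries in at most $N$ rounds. The answer to $f$ is $\log Z(f)$ plus independent Laplace noise of density $\frac M2e^{-M|y|}$. Let $\cF_r$ be the list of queries in round $r$.

\begin{prop}[Visible cliques grow slowly]
\label{p:growth}
For every player, the following holds with probability at least $1-1/M$. For every $r$, all cliques inside the set
\[ \{a:\pi_f(a)\ge M^{-11}\text{ for some }f\in\cF_1\cup\dots\cup\cF_r\} \]
have at most $rc$ vertices.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first define the oracle. Given a product query $f$, round each nonzero value $f_j(\pm1)$ down to an integer power of $e^{\eta/(4d)}$. The resulting query $\bar f$ lies in a countable set, and $e^{-\eta/4}f\le\bar f\le f$. For each $\bar f$, draw an independent Laplace variable as in the game, and let $\zeta_{\bar f}$ be its value clipped to $[-\eta/4,\eta/4]$. Put
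\[ \hat\nu(f)=\nu(\bar f)\exp(\zeta_{\bar f}-\zeta_1). \]
This oracle is $\eta$-accurate for every outcome of $(G,\zeta)$.

Next we define a set that separates $\nu$ from the output. For a point $x$, let $f_x$ be its normalized indicator, so that $\pi_{f_x}$ is the law of the clique given that the sample equals $x$. Let
\[ \cS=\{x:\pi_{f_x}(|z|\ge N/10)\ge1/2\}. \]
Markov's inequality gives $\nu(\cS)\ge1-2\pi_1(|z|<N/10)$. By Lemma~\ref{l:large}, $\E\,\nu(\cS)\ge1-4/M$.

Fix the sampler's random seed. A player can simulate the sampler by asking for $Z(1)$ and for each distinct rounded query. The simulation is exact unless some noise variable is clipped, which has probability at most $(Q+1)e^{-M\eta/4}\le1/M$. When the sampler outputs $x$, the player asks $f_x$ in round $T+1$.

Only $N\ell\le M$ candidates agree with $x$. Hence, except with probability $M^{-10}$, all vertices $a$ of a clique drawn from $\pi_{f_x}$ satisfy $\pi_{f_x}(a)\ge M^{-11}$. On the event of Proposition~\ref{p:growth}, such a clique has at most $(T+1)c<N/10$ vertices, so $x\notin\cS$.

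Thus the average over $(G,\zeta)$ of $\nu(\cS)-\Pr[\text{output}\in\cS\mid G,\zeta]$ is at least $1-6/M$. Some outcome of $(G,\zeta)$ gives error at least $0.99$.
\end{proof}

\subsection{Planting around light vertices}

Fix a round $r$, and put $t=(r-1)c$. We call the queries of rounds $1,\dots,r-1$ \emph{earlier}, and let $Y$ be the list of their answers. The list $Y$ determines both the earlier queries and $\cF_r$. A vertex $a$ is \emph{light} if $\pi_f(a)<M^{-4}$ for every earlier query $f$. This is a property of the pair $(G,Y)$.

The next lemma says that the player knows almost nothing about the coins around light vertices. It is the only place where we deal with adaptivity.

\begin{lemma}[Planting]
\label{l:plant}
Fix a set $D$ of at most $N$ candidates, and a set $\cE$ of coins that each involve a member of $D$. Let $G^+$ be $G$ with all coins of $\cE$ turned on. Suppose $F(G,y)\ge0$ vanishes unless all members of $D$ are light vertices for $(G,y)$. Then
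\[ \E\big[\one\{\cE\text{ is on}\}\,F(G,Y)\big]\le2\Pr[\cE\text{ is on}]\;\E\,F(G^+,Y), \]
where $Y$ is generated from $G$ on both sides.
\end{lemma}

\begin{proof}
Given $G$, the answers have density
\[ q(y\mid G)=\prod_j\tfrac M2\exp\big(-M|y_j-\log Z^G(f_{(j)})|\big), \]
where the $j$-th query $f_{(j)}$ depends only on $y$. Since the coins are independent, the left side equals
\[ \Pr[\cE\text{ is on}]\;\E_G\int q(y\mid G^+)\,F(G^+,y)\,dy. \]
Suppose $F(G^+,y)>0$. Every clique of $G^+$ that is not a clique of $G$ meets $D$, and the members of $D$ are light for $(G^+,y)$. So each earlier query satisfies
\[ (1-M^{-3})Z^{G^+}(f)\le Z^G(f)\le Z^{G^+}(f). \]
There are at most $M$ queries, so $q(y\mid G^+)\le e^{M\cdot M\cdot2M^{-3}}q(y\mid G)\le2q(y\mid G)$.
\end{proof}

We use planting to rule out four configurations. Call a set of vertices \emph{$t$-simple} if there are at most $M^{14}$ sets, each of size at most $t$, such that every clique inside it is contained in one of them. Subsets of $t$-simple sets are $t$-simple. For a candidate $a$, let $G-a$ be the graph without $a$, and put
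\[ H^{-a}=\{b:\pi^{G-a}_f(b)\ge2M^{-11}\text{ for some earlier }f\}. \]

\begin{defn}[Rare configurations in round $r$]\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item An \emph{accident} is an edge $\{a,b\}$ with $b$ light, such that $\pi_f(a,\neg b)\ge M^{-25}$ and $\pi_{f'}(b,\neg a)\ge M^{-25}$ for some queries $f,f'$ of the first $r$ rounds.
\item An \emph{outlier} is a light vertex $a$ with the following properties, for some $0\le j\le t$ and $f\in\cF_r$. The set $H^{-a}$ is $t$-simple, it contains a clique of size $t-j$ all of whose vertices are adjacent to $a$, and $s_f(a)>-ct+c+2cj$.
\item A clique is \emph{crowded} for $f$ if, for some integer $k\ge c$, it contains $k$ light vertices $a$ with $|s_f(a)+ct|\le2ck$.
\item A pair of cliques $(z,z')$ is a \emph{coincidence} for $f$ if some light vertex $a\in z\cap z'$ has $s_f(a)\le-c|z\cap z'|$.
\end{enumerate}
\end{defn}

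\begin{lemma}[The configurations are rare]
\label{l:rare}
In each round $r$,
\begin{align*}
\Pr[\text{there is an accident}]&\le2M^{54}2^{-c}, & \E\sum_{f\in\cF_r}\pi_f(\text{crowded})&\le4M2^{-c},\\
\Pr[\text{there is an outlier}]&\le4M^{16}2^{-c}, & \E\sum_{f\in\cF_r}\pi_f^{\otimes2}(\text{coincidence})&\le2M^22^{-c}.
\end{align*}
\end{lemma}

Each bound is a first-moment calculation using Lemma~\ref{l:plant}. The proofs are in Appendix~\ref{a:rare}.

\subsection{Bounding the growth of cliques}

\begin{proof}[Proof of Proposition~\ref{p:growth}]
Call round $r$ \emph{good} if it has no accident and no outlier, and
\begin{equation}
\sum_{f\in\cF_r}\Big(\pi_f(\text{crowded})+\pi_f^{\otimes2}(\text{coincidence})\Big)<M^{-22}/16. \label{eq:good}
\end{equation}
Recall that $2^{-c}\le M^{-60}$. By Lemma~\ref{l:rare} and Markov's inequality, all rounds are good with probability at least $1-1/M$. Fix such a run. The rest of the proof is deterministic.

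\paragraph{Choosing thresholds:} The marginals $\pi_f(a)$, over all queries of the run and all vertices, sum to at most $M^2$. For $\theta\le1$, at most $2M^2/\theta$ of them lie in $[\theta/2,\theta]$. This interval therefore has an open subinterval of length $\theta^2/(6M^2)$ that contains no marginal. Taking $\theta=M^{-4}$ and $\theta=M^{-11}$, we find
\[ \tau\in[M^{-4}/2,\,M^{-4}],\qquad\tau'\in[M^{-11}/2,\,M^{-11}] \]
such that
\begin{equation}
\text{no marginal lies in }(\tau-2M^{-11},\tau)\text{ or in }(\tau'-M^{-25},\tau'). \label{eq:gap}
\end{equation}
Let $H_r$ be the set of vertices with $\pi_f(a)\ge\tau'$ for some query $f$ of the first $r$ rounds. It contains the set in the proposition, and $|H_r|\le2M^{13}$.

We prove by induction that there is a family of at most $|H_r|+1$ sets, each of size at most $rc$, such that every clique in $H_r$ is contained in one of them. For $r=0$, take the family $\{\emptyset\}$. Now assume the claim for $r-1$. In particular, $H_{r-1}$ is $t$-simple, where $t=(r-1)c$.

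\paragraph{Two posterior samples have a small overlap:} Let $O\subseteq H_{r-1}$ be the set of vertices with $\pi_f(b)\ge\tau$ for some earlier $f$. Every vertex $a\notin O$ is light, and it satisfies
\[ O\subseteq H^{-a}\subseteq H_{r-1}. \]
The first inclusion follows from $\pi_f^{G-a}(b)\ge\pi_f(b)-\pi_f(a)$ and \eqref{eq:gap}. The second follows from $\pi_f(b)\ge(1-\pi_f(a))\,\pi_f^{G-a}(b)$. So $H^{-a}$ is $t$-simple.

Let $f\in\cF_r$. Suppose that two cliques $z,z'$ have $n=|z\cap z'|\ge t+c$ and are not a coincidence. The clique $z\cap O$ has size $t-j$ for some $j\ge0$. Hence $z\cap z'$ has at least $k=n-t+j\ge c+j$ vertices outside $O$. Each such vertex $a$ is light, is adjacent to all of $z\cap O$, and is not an outlier. Therefore
\[ -cn<s_f(a)\le-ct+c+2cj, \]
which gives $|s_f(a)+ct|\le2ck$. So $z$ is crowded.

By \eqref{eq:good}, it follows that $\pi_f^{\otimes2}(|z\cap z'|\ge t+c)<M^{-22}/16$. Consequently, for every $f\in\cF_r$ and every set of vertices $S$,
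\begin{equation}
\pi_f(S\subseteq z)\ge M^{-11}/4\quad\Longrightarrow\quad|S|<t+c. \label{eq:overlap}
\end{equation}

\paragraph{Covering the new cliques:} For each $b\in H_r\setminus H_{r-1}$, define
\[ S(b)=\Big\{a:\sum_{f\in\cF_r}\pi_f(b,\neg a)\le M^{-24}\Big\}. \]
This set contains $b$. Choose $f\in\cF_r$ with $\pi_f(b)\ge\tau'$. Every $S\subseteq S(b)$ with $|S|\le N+1$ satisfies
\[ \pi_f(S\subseteq z)\ge\tau'-(N+1)M^{-24}\ge M^{-11}/4. \]
No clique has $N+1$ vertices, so $|S(b)|\le N$. We may thus take $S=S(b)$ in \eqref{eq:overlap}, and get $|S(b)|<t+c=rc$.

It remains to show that every clique $B\subseteq H_r$ not contained in $H_{r-1}$ lies in some $S(b)$. All vertices of $B\setminus H_{r-1}$ are light. Among them, choose $b$ to minimize $\sum_{f\in\cF_r}\pi_f(b)$. Let $a$ be any other vertex of $B$.
\begin{itemize}[leftmargin=*]
\item Suppose $a\in H_{r-1}$. By \eqref{eq:gap}, some earlier $f$ has $\pi_f(a,\neg b)\ge\pi_f(a)-\pi_f(b)\ge M^{-25}$. The edge $\{a,b\}$ is not an accident, so $\pi_{f'}(b,\neg a)<M^{-25}$ for all $f'\in\cF_r$. Hence $a\in S(b)$.
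\item Suppose $a\notin H_{r-1}$. Since $\{a,b\}$ is not an accident, one of the sums $\sum_{f\in\cF_r}\pi_f(a,\neg b)$ and $\sum_{f\in\cF_r}\pi_f(b,\neg a)$ is at most $M^{-24}$. By the choice of $b$, the second sum is no larger than the first. Again $a\in S(b)$.
\end{itemize}
Adding the sets $S(b)$ to the family for $H_{r-1}$ completes the induction.
\end{proof}

\section{Limits of Annealing: Mixtures of Gaussians}

We now specialize to mixtures with a shared covariance and bounded means, the class studied by \citet{qin}. Write $p_\sigma=p*\cN(0,\sigma^2I_d)$. A query is now a pair $(y,\sigma)\in\R^d\times[0,\infty)$. The answer consists of a score estimate $\hat s_\sigma(y)$ and a density estimate $\hat p_\sigma(y)$.

\begin{theorem}[Round complexity of annealed scores]
\label{t:gauss}
There is an absolute constant $\kappa>0$ with the following property. Let $\eta\in(0,1)$ and $1\le T\le\kappa\sqrt d/\log^2(2dQ/\eta)$. For every $(T,Q)$-sampler, there are a mixture $p$ of Gaussians with covariance $I_d$ and means in $\{\pm1\}^d$, and estimates satisfying
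\[ \|\hat s_\sigma(y)-\nabla\log p_\sigma(y)\|_2\le\frac{\eta}{1+\sigma^2},\qquad|\log\hat p_\sigma(y)-\log p_\sigma(y)|\le\eta \]
for all $y$ and $\sigma$, on which the sampler has error at least $0.9$.
\end{theorem}

\begin{proof}
Let $k=\lceil4\log d\rceil$ and $d'=\lfloor d/k\rfloor$. For $x\in\{\pm1\}^{d'}$, let $\mu(x)\in\{\pm1\}^d$ repeat each bit $k$ times and pad with ones. Given $\nu$ on $\{\pm1\}^{d'}$, put $p=\sum_x\nu(x)\,\cN(\mu(x),I_d)$.

As a function of $x$, the density of $\cN(\mu(x),(1+\sigma^2)I_d)$ at $y$ is a product query $f$. We have
\[ p_\sigma(y)=\nu(f),\qquad\nabla\log p_\sigma(y)=\frac{\E[\mu(x)\mid y]-y}{1+\sigma^2},\qquad\E[x_j\mid y]=\frac{2\nu(f\one_{x_j=1})}{\nu(f)}-1. \]
Define the estimates by replacing $\nu$ with an $\eta'$-accurate oracle, where $\eta'=\eta/(8\sqrt d)$. Each coordinate of the posterior mean changes by at most $2(e^{2\eta'}-1)\le8\eta'$. So the estimates have the stated accuracy. Each answer costs $d'+1$ product queries in one round.

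From a sample of $p$, the signs of the $d'$ group sums recover $x$, except with probability $de^{-k/2}\le1/d$. A sampler with error below $0.9$ on all these instances would therefore give a $(T,(d'+1)Q)$-sampler with error below $0.9+1/d$ on every $\nu$. This contradicts Theorem~\ref{t:main} in dimension $d'$.
\end{proof}

\begin{remark}
The theorem applies to every method that accesses the target only through annealed scores and densities. Examples are preconditioned or lifted diffusions, Metropolis corrections, parallel tempering and sequential Monte Carlo. With polynomially many particles, each of them needs $\widetilde\Omega(\sqrt d)$ sequential steps in the worst case. The exponent agrees with the upper bound that \citet{auto} obtain from exact denoisers.
\end{remark}

\section{Limits of Masking: Exact Conditional Marginals}

Theorem~\ref{t:main} relies on a tiny amount of noise in the answers. Without it, their low-order digits could reveal the whole graph. For counting queries, we show that the noise can be built into the distribution itself.

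\begin{theorem}[Main, round complexity of exact counting]
\label{t:exact}
There is an absolute constant $\kappa>0$ with the following property. Let $|\cA|=2d$ and
\[ 1\le T\le\kappa\,\frac{\sqrt d}{\log^6(2dQ)}. \]
For every $(T,Q)$-sampler with an exact counting oracle, there is a distribution with full support on $\cA^d$ on which the sampler has error at least $0.9$.
\end{theorem}

\begin{remark}
\citet{auto} sample from any distribution on $[q]^d$ in $\sqrt d\cdot\mathrm{polylog}(dq)$ expected rounds, with polynomially many queries to its conditional marginals. So, for alphabets and query budgets of polynomial size, the parallel complexity of sampling via counting is $\widetilde\Theta(\sqrt d)$.
\end{remark}

The theorem follows from a reduction that applies to arbitrary distributions.

\begin{prop}[Exact answers can be simulated]
\label{p:exact}
Let $d$ be large, $|\cA|=2d$ and $L=\log(2dQ)$. Suppose a $(T,Q)$-sampler with an exact counting oracle has error at most $\gamma$ on every distribution with full support on $\cA^d$. Then there are $Q'=e^{O(L^4)}$, $\eta=e^{-O(L^4)}$, and a $(T,Q')$-sampler that has error at most $\gamma+O(1/d)$ on every distribution on $\{\pm1\}^d$ with every $\eta$-accurate oracle.
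\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Otherwise, apply Proposition~\ref{p:exact} with $\gamma=0.9$. Since $\log(2dQ'/\eta)=O(L^4)$, the resulting sampler contradicts Theorem~\ref{t:main} when $\kappa$ is small.
\end{proof}

We describe the idea of the reduction here, and prove it in Appendix~\ref{a:exact}. We attach to each bit a uniform \emph{tag} in $[d]$, so that pinning the bit also pins its tag. We then multiply the density by $1+\xi$, where $\xi$ is a small random polynomial of polylogarithmic degree with Gaussian coefficients. This adds Gaussian noise to each answer.

The sampler might hope to cancel the noise by taking linear combinations of answers. The tags prevent this. They let us expand all queries in a basis in which the noise is well conditioned. An error in the underlying distribution that is much smaller than the noise is then undetectable.

\section{Conclusion}

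Annealing and masking make multimodal distributions accessible to learning and sampling, but they leave a sequential cost of order $\sqrt d$. We proved this for exact conditional marginals over an alphabet of size $2d$, where the exponent is optimal. We also proved it for every coordinatewise denoiser of binary data, under a uniform and superpolynomially small error.

Two cases remain open: Gaussian scores given as exact real numbers, and exact counting over an alphabet of constant size. Our hard distributions also have exponentially large descriptions. It would be interesting to know which structural assumptions on the data permit fewer rounds.

\begin{thebibliography}{99}
\bibitem[Achlioptas and Coja-Oghlan(2008)]{achlioptas} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
\bibitem[Anari et~al.(2024)]{agr} N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. \emph{STOC}, 2024.
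\bibitem[Anari et~al.(2025)]{auto} N.~Anari, C.~Baronio, CJ~Chen, A.~Haqi, F.~Koehler, A.~Li, and T.-D.~Vuong. Parallel sampling via autospeculation. arXiv preprint, 2025.
\bibitem[Aspnes et~al.(1994)]{abfr} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 14, 1994.
\bibitem[Benton et~al.(2024)]{benton} J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem[Chen et~al.(2026)]{ccdr} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem[Chen and Wang(2026)]{chenwang} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
\bibitem[Dwork et~al.(2006)]{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
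\bibitem[Hyv\"arinen(2005)]{hyvarinen} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR}, 6, 2005.
\bibitem[Jerrum et~al.(1986)]{jvv} M.~Jerrum, L.~Valiant, and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43, 1986.
\bibitem[Karp et~al.(1988)]{kuw} R.~Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 36, 1988.
\bibitem[Koehler et~al.(2023)]{koehler} F.~Koehler, A.~Heckett, and A.~Risteski. Statistical efficiency of score matching: The view from isoperimetry. \emph{ICLR}, 2023.
\bibitem[Kou and Wang(2026)]{kou} Y.~Kou and Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
\bibitem[Li et~al.(2024)]{li} Y.~Li, A.~Kirchmeyer, A.~Mehta, Y.~Qin, B.~Dadachev, K.~Papineni, S.~Kumar, and A.~Risteski. Promises and pitfalls of generative masked language modeling: Theoretical framework and practical guidelines. \emph{ICML}, 2024.
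\bibitem[Lyu(2009)]{lyu} S.~Lyu. Interpretation and generalization of score matching. \emph{UAI}, 2009.
\bibitem[Qin and Risteski(2023)]{qin} Y.~Qin and A.~Risteski. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. arXiv preprint, 2023.
\bibitem[Song and Ermon(2019)]{song} Y.~Song and S.~Ermon. Generative modeling by estimating gradients of the data distribution. \emph{NeurIPS}, 2019.
\bibitem[Valiant and Vazirani(1986)]{vv} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.
\bibitem[Xun and Price(2026)]{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Samples contain large cliques: proof of Lemma~\ref{l:large}}
\label{a:large}

For a transversal $z$, let $P(z)=2^{-c\binom{|z|}2}\prod_{a\in z}p_a$ be the probability that it is a clique. Then $P(z)W(z)=\prod_{a\in z}p_aw_a$. By \eqref{eq:flat}, the expected weight of all cliques with fewer than $N/10$ vertices is
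\[ \sum_{k<N/10}\binom Nk\le2^{0.47N}. \]
So this weight is at most $M2^{0.47N}$, except with probability $1/M$.

Let $Z'\le Z(1)$ be the weight of the cliques that use only levels $u\ge\ell/2$. These levels account for half of the first sum in \eqref{eq:flat}, so $\E Z'=(3/2)^N$. Two transversals $z,z'$ with $z\cap z'=D$ are both cliques with probability $P(z)P(z')/P(D)$. Summing first over $z\setminus D$ and $z'\setminus D$ gives
\[ \frac{\E Z'^2}{(\E Z')^2}\le\sum_D2^{c\binom{|D|}2}\prod_{a\in D}p_aw_a^2\le\big(1+2^{cN/2-\ell/2}\big)^N\le1+\frac1{4M}. \]
Here $D$ ranges over transversals with levels at least $\ell/2$, and we used $w_a\le2^{-\ell/2}$ and $\ell=32cN$. By Chebyshev's inequality, $Z(1)\ge\frac12(3/2)^N\ge\frac122^{0.58N}$, except with probability $1/M$.

On both events, $\pi_1(|z|<N/10)\le2M2^{-0.11N}$. This is at most $1/M$, because $N\ge20c$ by \eqref{eq:budget}. \qed

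\section{Rare configurations: proof of Lemma~\ref{l:rare}}
\label{a:rare}

In each case we sum over all choices of the candidates involved, and apply Lemma~\ref{l:plant} to each term. Planting can only increase $Z(f)$. It leaves the queries and the log-weights unchanged, since these depend only on $Y$.

\subsection{Accidents}

Fix an ordered pair $(a,b)$ of candidates in different blocks. Take $D=\{b\}$, and let $\cE$ be the coin of the pair. A clique containing $a$ but not $b$ does not use this coin, so $\pi_f^G(a)\ge\pi_f^{G^+}(a,\neg b)$. The same holds with $a$ and $b$ exchanged.

If $\{a,b\}$ is an accident for $(G^+,Y)$, each of $a$ and $b$ therefore has marginal at least $M^{-25}$ in $G$ under some query. At most $M^{27}$ vertices have this property. The expected number of accidents is thus at most $2\cdot2^{-c}M^{54}$.

\subsection{Outliers}

Fix $j$, a candidate $a$, and a transversal $A$ of size $t-j$ that avoids the block of $a$. Take $D=\{a\}$. Let $\cE$ consist of the coin of $a$ and the coins joining $a$ to $A$, so that $\Pr[\cE\text{ is on}]=p_a2^{-c(t-j)}$.

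We have $G^+-a=G-a$, so planting changes neither $H^{-a}$ nor its cliques. If $H^{-a}$ is $t$-simple, it contains at most $M^{14}\binom tj\le M^{14}N^j$ cliques of size $t-j$. Summing over $A$, $a$ and $j$, the probability of an outlier is at most
\[ 2\,\E\sum_{f\in\cF_r}\sum_{j=0}^tM^{14}N^j\,2^{-c(t-j)}\sum_ap_a\one\{w_af(a)>2^{-ct+c+2cj}\}. \]
By \eqref{eq:flat}, the innermost sum is at most $N2^{ct-c-2cj}$. The total is at most
\[ 2M^{16}2^{-c}\sum_{j\ge0}(N2^{-c})^j\le4M^{16}2^{-c}. \]

\subsection{Crowded cliques}

A crowded clique is a disjoint union $z_0\cup D$, where $D$ consists of $k\ge c$ light vertices with log-weights in $J_k=[-ct-2ck,\,-ct+2ck]$. Fix $z_0$ and $D$ whose union is a transversal. Let $\cE$ consist of the coins of the members of $D$, of the pairs inside $D$, and of the pairs between $D$ and $z_0$. Then
\[ \Pr[\cE\text{ is on}]\;W_f(z_0\cup D)=W_f(z_0)\prod_{a\in D}p_aw_af(a). \]
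The set $z_0\cup D$ is a clique of $G^+$ exactly when $z_0$ is a clique of $G$. Lemma~\ref{l:plant} and $Z^{G^+}\ge Z^G$ give
\[ \E\sum_{f\in\cF_r}\pi_f(\text{crowded})\le2\,\E\sum_{f\in\cF_r}\sum_{z_0}\pi_f(z_0)\sum_{k\ge c}\ \sum_{|D|=k}\ \prod_{a\in D}p_aw_af(a)\,\one\{s_f(a)\in J_k\}, \]
where $D$ now ranges over all transversals. By \eqref{eq:flat}, the sum over $D$ is at most
\[ \binom Nk\Big(\frac{5ck}{\ell}\Big)^k\le\Big(\frac{5ecN}{\ell}\Big)^k\le2^{-k}. \]
The sum over $z_0$ is one, so the total is at most $4M2^{-c}$.

\subsection{Coincidences}

Write a coincidence as $(z,\,z_0\cup\{a\})$, where $a\in z\setminus z_0$ is light and $s_f(a)\le-c(|z\cap z_0|+1)$. Fix $z$, $z_0$ and $a$. Take $D=\{a\}$, and let $\cE$ be the coins joining $a$ to $z_0\setminus z$. Under the stated bound on $s_f(a)$,
\[ \Pr[\cE\text{ is on}]\;W_f(z_0\cup\{a\})=W_f(z_0)\,2^{s_f(a)+c|z\cap z_0|}\le2^{-c}\,W_f(z_0). \]
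Neither $z$ nor $z_0$ uses a coin of $\cE$. So if they are cliques of $G^+$, they are cliques of $G$. Therefore
\[ \E\sum_{f\in\cF_r}\pi_f^{\otimes2}(\text{coincidence})\le2\,\E\sum_{f\in\cF_r}\sum_{z,z_0}\pi_f(z)\,\pi_f(z_0)\,|z|\,2^{-c}\le2M^22^{-c}. \]
This completes the proof of Lemma~\ref{l:rare}. \qed

\section{Simulating exact answers: proof of Proposition~\ref{p:exact}}
\label{a:exact}

The notation in this appendix is independent of Section~\ref{s:framework}. Identify $\cA$ with $\{\pm1\}\times[d]$, and write a point of $\cA^d$ as $(x,s)$, with bits $x$ and tags $s$. Set
\[ k=\lceil\lg(2dQ)\rceil,\qquad K=(Q+1)d^k,\qquad J=\lceil C_0\log d\,\log(2K)\rceil,\qquad D=J+k, \]
where $C_0$ is a large absolute constant. Then $D=O(L^3)$, so $d^{O(D)}=e^{O(L^4)}$.

\subsection{The perturbed distribution}

Let $\nu_0$ be the target on $\{\pm1\}^d$. Obtain $\nu$ from it by flipping each bit independently with probability $d^{-2}$. Then $\nu$ is within $1/d$ of $\nu_0$ in total variation. Averaging a product query over the flips gives another product query, so an $\eta$-accurate oracle for $\nu_0$ provides one for $\nu$. Moreover,
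\begin{equation}
\nu(x_I\mid x_{[d]\setminus I})\ge d^{-2|I|}\qquad\text{for all }x\text{ and }I\subseteq[d]. \label{eq:flip}
\end{equation}

Let $\rho_0$ be the product of $\nu$ and the uniform distribution on tags. Let $\mathcal B$ be the set of subcubes of width at most $D$, so $|\mathcal B|=d^{O(D)}$. With independent standard Gaussians $g_B$, define
\[ \xi=\epsilon\sum_{B\in\mathcal B}g_B\one_B,\qquad\epsilon=\frac1{d^2|\mathcal B|},\qquad m=(1+\xi)\rho_0. \]
By Markov's inequality, $\|\xi\|_\infty\le1/d$ with probability at least $1-1/d$. On this event, $\rho=m/m(\cA^d)$ is a distribution with full support, within $O(1/d)$ of $\rho_0$.

In the \emph{real run}, we draw $g$ and run the given sampler with the answers $m(C)/m(\cA^d)$. Averaged over $g$, the bits of its output are within $\gamma+O(1/d)$ of $\nu_0$ in total variation. It therefore suffices to simulate the real run to within $O(1/d)$, in the same number of rounds.

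\subsection{A basis for the queries}

Draw $\omega\in[d]^d$ uniformly, independently of the real run. Call a subcube \emph{clean} if it pins no coordinate $i$ to the tag $\omega_i$.

A fixed subcube pins $k$ or more coordinates to their $\omega$-tags with probability at most $\binom dkd^{-k}\le2^{1-k}\le1/(dQ)$. We stop the run if it makes such a query, which changes its law by at most $1/d$. In any other query, we expand each coordinate that is pinned to a symbol $(b,\omega_i)$ using
\[ \one\{(x_i,s_i)=(b,\omega_i)\}=\frac{1+bx_i}2-\sum_{v\ne\omega_i}\one\{(x_i,s_i)=(b,v)\}. \]
This writes the query as a linear combination of functions $\one_C\chi_I$. Here $C$ ranges over at most $d^k$ clean subcubes, $I$ is a set of at most $k$ free coordinates of $C$, and $\chi_I=\prod_{i\in I}x_i$.

We may therefore assume that the sampler chooses at most $K$ distinct clean subcubes over its $T$ rounds. For each chosen $C$, it receives $m(\one_C\chi_I)$ for all such $I$. The total number of answers is $n\le K(d+1)^k=d^{O(k)}$.

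For the analysis, divide the answers belonging to $C$ by $\rho_0(C)$. For a fixed list of subcubes, the vector of rescaled answers is $\beta+\epsilon Ag$, where
\[ \beta_{C,I}=\E_{\rho_0}[\chi_I\mid C],\qquad A_{(C,I),B}=\E_{\rho_0}[\chi_I\one_B\mid C]. \]

\subsection{The noise is well conditioned}

\begin{lemma}[Smallest singular value]
\label{l:cond}
For every list of at most $K$ distinct clean subcubes and every $\alpha\in\R^n$,
\[ \|A^\top\alpha\|_2\ge d^{-O(D)}\|\alpha\|_2. \]
\end{lemma}

\begin{proof}
Normalize so that $\|\alpha\|_\infty=1$. For each subcube $C'$ in the list, put $P_{C'}=\sum_I\alpha_{C',I}\chi_I$. Fix a subcube $C$ for which $P_C$ has a coefficient of absolute value one. For every function $h=\sum_{B\in\mathcal B}h_B\one_B$,
\begin{equation}
\sum_{C'}\E_{\rho_0}[hP_{C'}\mid C']=\sum_Bh_B(A^\top\alpha)_B\le\|A^\top\alpha\|_2\sum_B|h_B|. \label{eq:dual}
\end{equation}
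We will construct $h$ so that only the term of $C$ survives on the left.

\paragraph{Isolating $C$:} Let $\Delta(C')\in\{0,1\}^d$ mark the coordinates where $C'$ differs from $C$, counting ``free'' as a symbol. This vector is nonzero for $C'\ne C$.

Choose $j$ uniformly from $\{0,\dots,\lceil\lg d\rceil\}$, and include each coordinate in a set $S$ independently with probability $2^{-j}$. If a vector has $w$ ones and $2^{j-1}<w\le2^j$, then $S$ contains exactly one of them with probability at least $1/(2e)$. By a union bound over the list, there are sets $S_1,\dots,S_J$ such that each nonzero $\Delta(C')$ has exactly one of its ones in some $S_l$. Let $R$ be the multilinear polynomial that agrees on $\{0,1\}^d$ with
\[ \prod_{l=1}^J\Big(1-\sum_{i\in S_l}\Delta_i\Big). \]
Then $R(\Delta(C'))=\one\{C'=C\}$. The degree of $R$ is at most $J$, and the absolute values of its coefficients sum to at most $(d+1)^J$.

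Next we define functions $\theta_i:\cA\to\R$. For $v\ne\omega_i$, set $\theta_i(b,v)=0$ if $C$ pins $i$ to $(b,v)$, and $\theta_i(b,v)=1$ otherwise. For each $b$, choose $\theta_i(b,\omega_i)$ so that the average of $\theta_i(b,v)$ over $v\in[d]$ is $0$ if $i$ is free in $C$, and is $1$ otherwise. Then $|\theta_i|\le d$.

Condition on a clean subcube $C'$ and on all the bits $x$. The variables $\theta_i(x_i,s_i)$ are then independent, with means $\Delta_i(C')$. Put $\phi=R(\theta_1(x_1,s_1),\dots,\theta_d(x_d,s_d))$. By multilinearity,
\[ \E_{\rho_0}[\phi\mid C',x]=\one\{C'=C\}\qquad\text{for every }C'\text{ in the list}. \]
Take $h=\phi P_C$. It is a combination of subcubes of width at most $J+k=D$, with $\sum_B|h_B|\le d^{O(D)}$. Since the polynomials $P_{C'}$ depend only on $x$, the left side of \eqref{eq:dual} equals $\E_{\rho_0}[P_C^2\mid C]$.

\paragraph{The surviving term is large:} Choose $I$ to maximize $|\alpha_{C,I}|(2d)^{|I|}$. Then $|\alpha_{C,I}|\ge(2d)^{-k}$. Fix the bits outside $I$ in any way. In the restriction of $P_C$, the coefficient of $\chi_I$ has absolute value at least
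\[ |\alpha_{C,I}|\Big(1-\sum_{j\ge1}\binom dj(2d)^{-j}\Big)\ge\frac{|\alpha_{C,I}|}3. \]
So some setting of $x_I$ gives $|P_C|\ge(2d)^{-k}/3$. By \eqref{eq:flip}, this setting has conditional probability at least $d^{-2k}$. Hence $\E_{\rho_0}[P_C^2\mid C]\ge d^{-O(k)}$. The lemma follows from \eqref{eq:dual} and $\|\alpha\|_2\le\sqrt n$.
\end{proof}

\subsection{The simulation}

The simulator draws $\omega$ and $g$ itself. When the sampler chooses $C$, the simulator estimates $\rho_0(\one_C\one_B\chi_I)$ for all $B\in\mathcal B$ and all $I$. The case $B=\cA^d$ gives $\rho_0(\one_C\chi_I)$.

Each of these quantities is a signed sum of the masses of at most $2^k$ disjoint subsets of $C$, one for each value of $x_I$. Each mass is a known factor times the $\nu$-probability of a subcube of $\{\pm1\}^d$. The $\eta$-accurate oracle therefore gives each quantity with additive error at most $2\eta\,\rho_0(C)$. The simulator substitutes these estimates in the formula for $m(\one_C\chi_I)$. It uses $T$ rounds and $d^{O(D)}$ queries. For a fixed list of subcubes, its rescaled answers are $\hat\beta+\epsilon\hat Ag$, where $\hat\beta$ and $\hat A$ differ from $\beta$ and $A$ by at most $2\eta$ in each entry.

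Fix $\omega$ and the sampler's seed. A transcript $y$ of rescaled answers then determines the list of subcubes. Multiplying the conditional densities round by round shows that the density of $y$ is the one it would have if this list had been fixed in advance. So it is the density of $\cN(\beta,\Gamma)$ in the real run and of $\cN(\hat\beta,\hat\Gamma)$ in the simulation, where
\[ \Gamma=\epsilon^2AA^\top,\qquad\hat\Gamma=\epsilon^2\hat A\hat A^\top. \]
By Lemma~\ref{l:cond}, $\|\Gamma^{-1}\|\le d^{O(D)}$. The entries of $\beta$ and $A$ are bounded by one, so $\|\beta-\hat\beta\|_2$ and $\|\Gamma-\hat\Gamma\|$ are at most $\eta\,d^{O(D)}$.

Take $\eta=d^{-C_1D}$ with $C_1$ a large absolute constant. Then $\hat\Gamma$ is invertible, and both $\|\Gamma^{-1}-\hat\Gamma^{-1}\|$ and $|\log\det\Gamma-\log\det\hat\Gamma|$ are at most $\eta\,d^{O(D)}$. The two log-densities therefore differ by at most $\eta\,d^{O(D)}\le1/d$ whenever $\|y\|_\infty\le2$.

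In the real run, $\|y\|_\infty\le1+\|\xi\|_\infty\le2$ with probability at least $1-1/d$. So the real and simulated transcripts are within $2/d$ in total variation. The simulator outputs the bits of the sampler's output, and its error is at most $\gamma+O(1/d)$. \qed

\end{document}
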